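\documentclass[a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{hypo}{Hypothesis}[section]
\numberwithin{equation}{section}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\conc}{\operatorname{conc}}

\title{Optimal backwashing of parallel membranes:\\
worst-case loss of the singular arc and nested cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kalboussi \emph{et al.} showed that the long-run net production of a filtration membrane is maximized on a singular arc, along which the control is constant. We determine how much of this conclusion survives when $n$ membranes in parallel share one filtration/backwash control. Each membrane obeys their monotonicity hypotheses, and detachment dominates attachment for thick cakes. We compute the exact worst-case ratio between the optimal long-run production and that of the best constant control. If the latter is at least a fraction $\sigma$ of the clean flux, this ratio is $2/(1+\sqrt\sigma)$ for two membranes. For $n$ membranes it is also explicit, and tends to $n$ as $\sigma\to0$. In the limit of separated fouling time scales, we identify the optimal production as an iterated concave envelope. In that limit, among schedules with a bounded number of phases per cycle, $\lfloor n/2\rfloor$ nested cycles suffice to approach the optimum, and fewer do not suffice in general.
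\end{abstract}

\section{Introduction}

A filtration membrane loses permeability as matter settles on it, and recovers it when the flow is reversed. Backwashing consumes time and filtrate, so its schedule has to be optimized. A plant usually contains several modules mounted in parallel and backwashed together. These modules may differ in age, material or exposure to the feed.

For one module, Kalboussi, Rapaport, Bayen, Ben Amar, Ellouze and Harmand \cite{K} studied the problem under qualitative hypotheses only. Their optimal controls have at most three constant pieces. Over a long horizon, nearly all the time is spent on a singular arc, which is the best steady state. In practice it is approximated by a fast cycle with a fixed proportion of backwash. Later work treats variable backwash fluxes \cite{K2}, production-regeneration systems \cite{A} and pumping energy \cite{E}. To our knowledge, none of it covers unequal modules under a common control.

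That periodic operation can beat a steady state is classical. The use of slow and fast cycles, alone or superposed, goes back to Bailey and Horn \cite{BH} and Gilbert \cite{G}. Bayen, Rapaport and Tani \cite{BRT} give conditions for such a gain in a scalar system whose mean input is prescribed. Gains have also been studied for contractive systems \cite{KKGM} and for heterogeneous populations facing a common price \cite{J}. The question here is how large the gain can be over a whole class of models, and how complex a schedule must be to obtain it.

We consider $n\ge2$ modules satisfying the monotonicity hypotheses of \cite{K}, with one additional condition at infinity that holds in both models of that paper. Let $P$ be the optimal long-run production rate, $S$ the rate of the best constant control, and $G$ the total flux of the clean modules. If $S\ge\sigma G$ with $\sigma\in(0,1)$, we prove that $P\le C_n(\sigma)S$, where
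\begin{equation}\label{Cn}
C_n(\sigma):=1+(n-1)\max_{0\le q\le1}\,(1-q)\frac{Rq^{n-1}}{1+Rq^{n-1}},
\qquad R:=\frac{1-\sigma}{\sigma}.
\end{equation}
We construct examples showing that this constant is the best possible for every $n$ and $\sigma$, even if each module taken alone has a unique singular arc. Steady operation may thus yield only about $1/n$ of the optimum. Already for two modules, the number of constant pieces of a near-optimal control may have to grow linearly with the horizon.

Replacing the singular arc by a simple cycle does not repair this. When the time scales of the modules are sufficiently separated, $k$ nested cycles with a given number of phases each produce at most $(2k+1)S$, up to an arbitrarily small error. The constant $2k+1$ is sharp as well.

Three known ideas enter the proofs. The first is averaging in singularly perturbed control \cite{ABM,GR}. The second is the realization of a concave envelope by successive splittings \cite{AM}. The third is the staircase demand curve with equal revenues, used to bound the profit of price discrimination among $n$ markets \cite{MS}. That static bound corresponds to giving each module its own control, whereas here a single control has to serve all of them.

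The sections proceed in the following order.
\begin{itemize}
\item Section \ref{s2} states the problem and proves two averaging lemmas.
\item Section \ref{s3} bounds the loss of the singular arc.
\item Section \ref{s4} solves the problem for separated time scales and builds the extremal examples. The results are collected in Theorem \ref{main}.
\item Section \ref{s5} shows that any combination of the two models of \cite{K} suffers no loss, and that changing one detachment law can create one.
\end{itemize}

\section{Parallel model and preliminary results}\label{s2}

A \emph{module} is given by an attachment rate $f_1$, a detachment rate $f_2$ and a flux $g$, all functions of the cake mass $m\ge0$. It runs with a time constant $\tau>0$:
\[
\tau\dot m=\frac{1+u}{2}f_1(m)-\frac{1-u}{2}f_2(m).
\]
Here $u=1$ is filtration and $u=-1$ is backwash. As in \cite{K}, controls are measurable with values in $[-1,1]$. The constant $\tau$ could be absorbed in $f_1$ and $f_2$, but we shall want to vary it. Every module in this paper satisfies the following.

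\begin{hypo}\label{H1}
The functions $f_1,f_2,g$ are $C^1$ on $[0,\infty)$, and
\begin{enumerate}
\item[i.] $f_1$ and $g$ are positive and strictly decreasing, and $g(m)\to0$ as $m\to\infty$;
\item[ii.] $f_2$ is strictly increasing and $f_2(0)=0$;
\item[iii.] $f_1(m)/f_2(m)\to0$ as $m\to\infty$.
\end{enumerate}
\end{hypo}

Items i and ii are the monotonicity hypotheses of \cite{K}. Item iii says that every constant control $u<1$ has an equilibrium. Put
\[
Z(m):=\frac{f_2(m)-f_1(m)}{f_2(m)+f_1(m)},\qquad \gamma(m):=Z(m)g(m).
\]
The remaining hypothesis of \cite{K}, which makes the singular arc unique, is equivalent to the next one. Our bounds do not need it, but our examples satisfy it.

\begin{hypo}\label{H2}
There is $\bar m>0$ such that $\gamma'>0$ on $(0,\bar m)$ and $\gamma'<0$ on $(\bar m,\infty)$.
\end{hypo}

The map $Z$ is an increasing homeomorphism from $[0,\infty)$ onto $[-1,1)$, and $z=Z(m)$ is the control that keeps $m$ at rest. Define
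\[
D(z):=g(Z^{-1}(z)),\quad D(1):=0,\qquad \Gamma(z):=zD(z).
\]
Both functions are continuous on $[-1,1]$ and independent of $\tau$. Since $D$ decreases,
\begin{equation}\label{tangent}
|\Gamma(z)|\le g(0)\quad\text{and}\quad\Gamma(z)\le zD(0)\qquad\text{for all }z\in[-1,1].
\end{equation}
In the coordinate $y=\int_0^m 2\,d\xi/(f_1(\xi)+f_2(\xi))\ge0$, the dynamics becomes
\begin{equation}\label{normal}
\tau\dot y=u-z,\qquad z=v(y),
\end{equation}
where $v$ increases from $-1$ to $1$. We extend $v$ by these two values outside the range of $y$. It is then uniformly continuous on $\mathbb R$.

A \emph{bank} consists of $n$ modules $(f_1^i,f_2^i,g^i)$ with time constants $\tau_i$ and a common control. At constant pressure the modules do not otherwise interact. Fix any initial state. The net production, its long-run rate and the optimal rate are
\[
J_T(u):=\sum_{i=1}^n\int_0^Tu\,g^i(m_i)\,dt,\qquad
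P(u):=\limsup_{T\to\infty}\frac{J_T(u)}{T},\qquad
P:=\limsup_{T\to\infty}\ \sup_u\frac{J_T(u)}{T}.
\]
We compare $P$ with
\[
S:=\max_{c\in[-1,1]}\sum_i\Gamma_i(c),\qquad G:=\sum_ig^i(0).
\]
One has $0<S<G$. For one module satisfying Hypothesis \ref{H2}, $S=\gamma(\bar m)$ is the production rate on the singular arc of \cite{K}. For a bank, the counterpart of that arc is the steady state of rate $S$.

We write $\av{h}=\frac1T\int_0^Th\,dt$. The symbol $o(1)$ denotes a term that tends to $0$ as $T\to\infty$, uniformly in the control, with the bank and its initial state fixed. The next two lemmas concern a single module.

\begin{lemma}\label{basic}
Let $\eta\in(0,1)$ and define $y_\eta$ by $v(y_\eta)=1-\eta$. For any $h$ non-overlapping intervals $[s_j,t_j]\subset[0,T]$,
\begin{equation}\label{var}
\tau\sum_{j=1}^h|y(t_j)-y(s_j)|\le\tau hy_\eta+\tau y(0)+2\eta T.
\end{equation}
Moreover, $\av{\varphi(z)(u-z)}=o(1)$ for every continuous $\varphi$ on $[-1,1]$. In particular,
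\begin{equation}\label{means}
\av{z}=\av{u}+o(1),\qquad \av{u\,g(m)}=\av{\Gamma(z)}+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Write $y=\min(y,y_\eta)+\zeta$. The first term changes by at most $y_\eta$ between any two times. The function $\zeta$ is nonnegative and Lipschitz, and $\tau\dot\zeta\le\eta$ a.e.\ by \eqref{normal}. Its total variation on $[0,T]$ is therefore at most $y(0)+2\eta T/\tau$. This proves \eqref{var}.

Taking the single interval $[0,T]$ and $\eta$ arbitrarily small gives $y(T)/T=o(1)$. Hence
\[
\av{\varphi(z)(u-z)}=\frac\tau T\int_{y(0)}^{y(T)}\varphi(v(\xi))\,d\xi=o(1).
\]
The choices $\varphi=1$ and $\varphi=D$ yield \eqref{means}.
\end{proof}

The second lemma says that a module follows the local mean of the control, measured at its own time scale.

\begin{lemma}\label{aver}
Let $\varepsilon>0$. The following holds for all $K$ above a threshold independent of $\tau$. Let $A\subset[0,\infty)$ and $c:A\to[-1,1]$ be measurable, and suppose that
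\begin{equation}\label{window}
\Big|\int_s^{s'}\big(u(\xi)-c(t)\big)\,d\xi\Big|\le\frac\tau K
\end{equation}
whenever $t\in A$ and $s,s'\ge0$ are within distance $K\tau$ of $t$. Then
\[
\av{\mathbf 1_A\,|\Gamma(z)-\Gamma(c)|}\le\varepsilon+o(1),
\]
uniformly in $u$, $A$ and $c$.
\end{lemma}

\begin{proof}
Cut $[0,T]$ into intervals of length $K\tau$. The incomplete last one contributes $o(1)$. For each interval $I=[s,s']$ that meets $A$, let $c_I$ be one of the values of $c$ on $A\cap I$. By \eqref{window}, $|c-c_I|\le2/K^2$ on $A\cap I$.

On $I$, put $\tilde y(t)=y(t)-\tau^{-1}\int_s^t(u-c_I)$. Then $|\tilde y-y|\le1/K$ and $\tau\dot{\tilde y}=c_I-z$. If $\omega$ is the modulus of continuity of $v$, it follows that
\[
(z-c_I)^2\le-\tau\big(v(\tilde y)-c_I\big)\dot{\tilde y}+2\omega(1/K).
\]
A primitive of $v-c_I$ is $2$-Lipschitz, so
\[
\int_I(z-c_I)^2dt\le2\tau|y(s')-y(s)|+\frac{2\tau}K+2\omega(1/K)\,|I|.
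\]
There are at most $T/(K\tau)$ intervals. Summing and using \eqref{var}, we obtain
\[
\av{\mathbf 1_A(z-c)^2}\le2\Big(\frac{2y_\eta}K+4\eta+\frac2{K^2}+2\omega(1/K)\Big)+\frac8{K^4}+o(1).
\]
By uniform continuity, $|\Gamma(z)-\Gamma(c)|\le\varepsilon/2+B(z-c)^2$ on $[-1,1]^2$ for some constant $B$. Choose $\eta$ small and then $K$ large.
\end{proof}

\section{Singular arc and first bounds}\label{s3}

For a continuous $F$ on $[-1,1]$, let $\conc F$ be its least concave majorant. It is continuous and equals $F$ at $\pm1$. If $\conc F(\mu)>F(\mu)$, then $\conc F$ is affine on an interval $[a,b]$ with $a<\mu<b$, and equals $F$ at $a$ and $b$. We set
\[
\hat\Gamma_i:=\conc\Gamma_i,\qquad E:=\max_{\mu\in[-1,1]}\sum_i\hat\Gamma_i(\mu).
\]

\begin{prop}\label{first}
Every bank has the following properties.
\begin{enumerate}
\item[\emph{(i)}] The best constant control has rate $S$, and $S\le P\le E$.
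\item[\emph{(ii)}] If each $\Gamma_i$ is concave on $[0,1]$, then $P=S$.
\item[\emph{(iii)}] For each $\delta>0$ there is $\kappa>0$ such that, for large $T$, any piecewise constant control with $J_T(u)\ge(S+\delta)T$ has more than $\kappa T$ pieces.
\end{enumerate}
\end{prop}

\begin{proof}
By \eqref{means} and Lemma \ref{aver}, the constant control $c$ has rate $\sum_i\Gamma_i(c)$. For any control, Jensen's inequality and \eqref{means} give
\[
\av{\Gamma_i(z_i)}\le\hat\Gamma_i(\av{z_i})=\hat\Gamma_i(\av u)+o(1).
\]
This proves (i).

In case (ii), the function equal to $zD_i(0)$ on $[-1,0]$ and to $\Gamma_i$ on $[0,1]$ is concave, and it majorizes $\Gamma_i$ by \eqref{tangent}. Thus $E=S$.

For (iii), consider a control with at most $\kappa T$ pieces, extended by its last value. Apply Lemma \ref{aver} to each module with $c=u$, where $A$ is the set of times at distance more than $K\max_i\tau_i$ from every switch. This gives
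\[
J_T(u)/T\le S+n\varepsilon+2\kappa KG\max_i\tau_i+o(1).
\]
Choose $\varepsilon$ and then $\kappa$ small enough.
\end{proof}

\begin{prop}\label{upper}
If a bank of $n\ge2$ modules satisfies $S\ge\sigma G$, then $P\le E\le C_n(\sigma)S$.
\end{prop}

\begin{proof}
Multiply all fluxes by a constant so that $S=1$, and put $D_*=\sum_iD_i$. Then
\begin{equation}\label{demand}
D_*(z)\le\min(1/z,\,1/\sigma)\qquad(0<z\le1).
\end{equation}
Let $\mu$ be the smallest maximizer of $\sum_i\hat\Gamma_i$. This sum vanishes at $1$ and is nonpositive on $[-1,0]$ by \eqref{tangent}, so $0<\mu<1$. It cannot be affine near $\mu$, since it would then be constant there. Hence $\hat\Gamma_i(\mu)>\Gamma_i(\mu)$ for at most $n-1$ indices. Label them $1,\dots,h$ so that the associated intervals $[a_i,b_i]$ satisfy $\mu>a_1\ge\dots\ge a_h$.

For $i\le h$, write $\mu=\theta_ia_i+(1-\theta_i)b_i$ and $d_i=D_i(a_i)-D_i(\mu)\ge0$. Since $b_i>0$ and $D_i(b_i)\le D_i(\mu)$,
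\[
\hat\Gamma_i(\mu)=\theta_ia_iD_i(a_i)+(1-\theta_i)b_iD_i(b_i)\le\Gamma_i(\mu)+\theta_ia_id_i.
\]
In particular $a_i>0$. Also $b_i\le1$ gives $\theta_i\le(1-\mu)/(1-a_i)$. With $X_j=D_*(\mu)+d_1+\dots+d_j$, we obtain
\begin{equation}\label{EX}
E\le\mu X_0+\sum_{j=1}^h\beta_j(X_j-X_{j-1}),\qquad
\beta_j:=\frac{(1-\mu)a_j}{1-a_j}\le\mu.
\end{equation}
The $D_i$ decrease, so $X_j\le D_*(a_j)$ for $j\ge1$. By \eqref{demand}, we have $X_0\le1/\mu$ and $X_j\le\min(1/a_j,1/\sigma)$.

Put $r_j=\max(X_j,1/\mu)-1>0$, so that $r_0=1/\mu-1$. Each increment of $X_j$ is an increment of $\min(X_j,1/\mu)$ plus an increment of $r_j$, and both are nonnegative. Since $\beta_j\le\mu$, the increments of the first kind, together with $\mu X_0$, contribute at most $1$ to \eqref{EX}. Moreover $a_j\le\min(\mu,1/X_j)=1/(1+r_j)$, whence $\beta_j\le(1-\mu)/r_j$. Setting $r_j=r_h$ for $h<j\le n-1$, we arrive at
\[
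E\le1+\frac{r_0}{1+r_0}\sum_{j=1}^{n-1}\Big(1-\frac{r_{j-1}}{r_j}\Big).
\]
If $r_{n-1}=r_0$, then $E\le1$. Otherwise $r_{n-1}=X_h-1\le R$. Define $q\in(0,1)$ by $q^{n-1}=r_0/r_{n-1}$. By the inequality of arithmetic and geometric means, the sum is at most $(n-1)(1-q)$. As $r_0\le Rq^{n-1}$, the bound \eqref{Cn} follows.
\end{proof}

\begin{remark}\label{values}
It is clear from \eqref{Cn} that $C_n$ is continuous, that $C_n<n$, and that $C_n(\sigma)\to n$ as $\sigma\to0$. For $n=2$ the maximum is at $q=\sqrt\sigma/(1+\sqrt\sigma)$, which gives
\[
C_2(\sigma)=\frac2{1+\sqrt\sigma}.
\]
The substitution $q=\exp(-x/(n-1))$ shows that $C_n(\sigma)$ increases with $n$ to
\[
1+\max_{x\ge0}\frac{Rx}{R+\exp x}=1+W\big(R\exp(-1)\big),
\]
where Lambert's function $W$ is the inverse of $x\mapsto x\exp x$ on $[0,\infty)$.
\end{remark}

\section{Nested cycles and sharpness}\label{s4}

In this section we fix $n\ge2$ modules and vary their time constants, which leaves $S$ and $G$ unchanged. The \emph{separation} of the bank is
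\[
\rho:=\min_{i<n}\ \tau_i/\tau_{i+1}.
\]
For $\rho>1$, module $1$ has the largest time constant and module $n$ the smallest.

\subsection{Study of nested schedules}

Fix an integer $N\ge1$, called the \emph{width}. A \emph{schedule of depth $0$} is a constant in $[-1,1]$, to which we assign the period $0$. A \emph{schedule of depth at most $k$} is either a constant or an $\ell$-periodic function on $\mathbb R$ of the following form. The interval $[0,\ell)$ is divided into at most $N$ intervals $[s,s')$, and on each of them the function coincides with a translate of a schedule of depth at most $k-1$. These intervals and their translates by multiples of $\ell$ are its \emph{phases}.

Thus a schedule is a program with $k$ nested loops and at most $N$ instructions in each loop. Durations and numbers of repetitions are unrestricted. Let $P_{k,N}$ be the supremum of $P(u)$ over schedules of depth at most $k$ and width $N$.

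Fix such a description of a schedule $u$. Given a time $t$, pass from $u$ to the translated schedule used in the phase containing $t$, and repeat until a constant is reached. This is the \emph{chain} of $t$. It has at most $k+1$ members, of which at most $k$ have a nonzero period. For $\lambda>0$, let $\ell_\lambda(t)$ and $c_\lambda(t)$ be the period and the mean of the first member whose period is at most $\lambda$.

We shall use that an $\ell$-periodic function $h$ with values in $[-1,1]$ and mean $\bar h$ satisfies
\begin{equation}\label{per}
\Big|\int_s^{s'}(h-\bar h)\,dt\Big|\le\ell\qquad\text{for all }s,s'.
\end{equation}
Indeed, one may add or remove whole periods until $|s'-s|\le\ell/2$.

\begin{lemma}\label{follow}
Fix a module, $k$, $N$ and $\varepsilon>0$. For all $L$ above a threshold independent of $\tau$, every schedule of depth at most $k$ and width $N$ satisfies
\[
\limsup_{T\to\infty}\av{\mathbf 1_A\,|\Gamma(z)-\Gamma(c_{L\tau})|}\le\varepsilon,
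\qquad A:=\{t\ge0:\ \ell_{L\tau}(t)\le\tau/L\}.
\]
\end{lemma}

\begin{proof}
Take $K$ from Lemma \ref{aver} for $\varepsilon/2$. Let $L\ge K$ and $\lambda=L\tau$. If the period of $u$ exceeds $\lambda$, cut $\mathbb R$ into its phases. Within each phase, do the same with the schedule used there, and so on, stopping whenever the period is at most $\lambda$. On the final piece containing $t$, the control coincides with a function of period $\ell_\lambda(t)$ and mean $c_\lambda(t)$.

An interval of length $\lambda$ meets at most $N+1$ phases of a schedule whose period exceeds $\lambda$. By induction, it meets at most $(N+1)^k$ final pieces. The times within $K\tau$ of a cut therefore have upper density at most $2K(N+1)^k/L$. At every other $t\in A$, condition \eqref{window} holds with $c=c_\lambda$, by \eqref{per}. The upper limit is thus at most
\[
\frac\varepsilon2+\frac{4g(0)K(N+1)^k}{L},
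\]
which is at most $\varepsilon$ for large $L$.
\end{proof}

\begin{prop}\label{depth}
For all $k$, $N$ and $\varepsilon>0$, one has $P_{k,N}\le(2k+1)S+\varepsilon$ when $\rho$ is large enough.
\end{prop}

\begin{proof}
Apply Lemma \ref{follow} to all modules, with $\varepsilon/n$ and a common $L$. Let $A_i$ be the resulting sets. If $\rho>L^2$, the intervals $(\tau_i/L,L\tau_i]$ are disjoint. If $t\notin A_i$, the $i$th interval contains a period of the chain of $t$. So at any time $t$, at most $k$ modules have $t\notin A_i$. The others form at most $k+1$ groups, according to the value of $c_{L\tau_i}(t)$.

The numbers $\Gamma_i(c)$ are all nonnegative if $c\ge0$, and all nonpositive if $c\le0$. Hence $\sum_{i\in I}\Gamma_i(c)\le S$ for every $c$ and every set $I$ of modules. Apply this to each exceptional module, with $c=z_i(t)$, and to each group. We find, at every time,
\[
\sum_i\Gamma_i(z_i)\le kS+(k+1)S+\sum_i\mathbf 1_{A_i}\,|\Gamma_i(z_i)-\Gamma_i(c_{L\tau_i})|.
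\]
Averaging and using \eqref{means} completes the proof.
\end{proof}

\subsection{Optimal rate for separated time scales}

Starting from the fastest module, define
\[
\Phi_{n+1}:=0,\qquad\Phi_i:=\conc(\Gamma_i+\Phi_{i+1})\quad(i=n,\dots,1),\qquad
P_\infty:=\max\Phi_1=\max(\Gamma_1+\Phi_2).
\]

\begin{prop}\label{limit}
For each $\varepsilon>0$ there is $N$ such that, when $\rho$ is large enough,
\[
P_\infty-\varepsilon\le P_{\lfloor n/2\rfloor,N}\le P\le P_\infty+\varepsilon.
\]
\end{prop}

\begin{proof}
Put $\delta=\varepsilon/(n+1)$.

\emph{Step 1: upper bound.} We claim that, for $i<n$ and a continuous concave $\Phi$,
\begin{equation}\label{order}
\av{\Phi(z_{i+1})}\le\av{\Phi(z_i)}+\delta+o(1)
\end{equation}
when $\rho$ is large. Bernstein polynomials preserve concavity, so it suffices to prove this for $\Phi$ of class $C^1$ and arbitrary $\delta>0$. With $\varphi=\Phi'$, concavity and \eqref{normal} give
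\[
\Phi(z_{i+1})-\Phi(z_i)\le\varphi(z_i)(z_{i+1}-z_i)
=\varphi(z_i)(u-z_i)-\varphi(z_i)\,\tau_{i+1}\dot y_{i+1}.
\]
The first term has mean $o(1)$ by Lemma \ref{basic}.

For the second term, cut $[0,T]$ into at most $1+T/\ell$ intervals of length at most $\ell=\sqrt{\tau_i\tau_{i+1}}$. On each of them, $y_i$ varies by at most $2/\sqrt\rho$. Replace $\varphi(z_i)$ by its value at the left endpoint, and apply \eqref{var} to module $i+1$. Since $|\tau_{i+1}\dot y_{i+1}|\le2$, the mean of the second term is at most
\[
2\omega(2/\sqrt\rho)+\|\varphi\|_\infty\big(y_\eta/\sqrt\rho+2\eta\big)+o(1),
\]
where $\omega$ is the modulus of continuity of $\varphi\circ v_i$. Taking $\eta$ small and then $\rho$ large proves \eqref{order}.

Now $\Gamma_i\le\Phi_i-\Phi_{i+1}$, so for $i<n$,
\[
\av{\Gamma_i(z_i)}\le\av{\Phi_i(z_i)}-\av{\Phi_{i+1}(z_{i+1})}+\delta+o(1).
\]
Also $\Gamma_n\le\Phi_n$. The sum over $i$ telescopes, and \eqref{means} gives $P\le P_\infty+\varepsilon$.

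\emph{Step 2: a tree of mean values.} We build a binary tree with levels $1,\dots,n$, whose nodes $\nu$ carry labels $c_\nu\in[-1,1]$. The label of the root maximizes $\Gamma_1+\Phi_2$. For $\nu$ at level $i<n$, choose the labels of its children $\nu',\nu''$ and a number $\theta_\nu\in(0,1)$ such that
\begin{align*}
c_\nu&=\theta_\nu c_{\nu'}+(1-\theta_\nu)c_{\nu''},\\
\Phi_{i+1}(c_\nu)&=\theta_\nu(\Gamma_{i+1}+\Phi_{i+2})(c_{\nu'})+(1-\theta_\nu)(\Gamma_{i+1}+\Phi_{i+2})(c_{\nu''}).
\end{align*}
The two labels may coincide. Give the two edges the weights $\theta_\nu$ and $1-\theta_\nu$, and let $\pi_\nu$ be the product of the weights from the root to $\nu$. Then
\begin{equation}\label{tree}
P_\infty=\sum_{i=1}^n\ \sum_{\nu\text{ at level }i}\pi_\nu\Gamma_i(c_\nu).
\end{equation}

\emph{Step 3: the schedule.} Take $L$ from Lemma \ref{follow} for depth $n$, width $2$ and accuracy $\delta$, common to all modules. Let $M>L$ be an integer and suppose $\rho\ge M^2$. For $i<n$, put
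\[
\ell_i=M\tau_{i+1}\ \text{ if $i$ is odd},\qquad\ell_i=\tau_i/M\ \text{ if $i$ is even},
\]
and put $\ell_n=0$. Then
\begin{equation}\label{scales}
M\tau_{i+1}\le\ell_i\le\tau_i/M,\qquad\ell_{i+1}\le\ell_i/M^2\qquad(i<n).
\end{equation}
At a leaf, set $u_\nu\equiv c_\nu$. At level $i<n$, let $u_\nu$ be the $\ell_i$-periodic function equal to $u_{\nu'}$ on $[0,\theta_\nu\ell_i)$ and to $u_{\nu''}$ on $[\theta_\nu\ell_i,\ell_i)$. The control $u$ is the function obtained at the root.

By \eqref{per} and \eqref{scales}, the mean $\bar u_\nu$ differs from $\theta_\nu\bar u_{\nu'}+(1-\theta_\nu)\bar u_{\nu''}$ by at most $2/M^2$. Hence $|\bar u_\nu-c_\nu|\le2n/M^2$ at every node.

Fix $i$. By \eqref{scales}, the first member of any chain with period at most $L\tau_i$ is the one at level $i$, and its period is at most $\tau_i/L$. So Lemma \ref{follow} applies to module $i$ with $A=[0,\infty)$. The function $t\mapsto\Gamma_i(c_{L\tau_i}(t))/G$ is built by the same recursion as $u$, starting from the constants $\Gamma_i(\bar u_\nu)/G\in[-1,1]$ at level $i$. Its mean is therefore within $2n/M^2$ of $\sum_\nu\pi_\nu\Gamma_i(\bar u_\nu)/G$. Using \eqref{means}, we get
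\[
\liminf_{T\to\infty}\frac{J_T(u)}T\ge
\sum_{i=1}^n\ \sum_{\nu\text{ at level }i}\pi_\nu\Gamma_i(\bar u_\nu)-n\delta-\frac{2n^2G}{M^2}.
\]
By \eqref{tree} and continuity, this is at least $P_\infty-\varepsilon$ for a large $M$ chosen independently of the time constants.

\emph{Step 4: halving the depth.} If $i\le n-2$ is odd, then $\ell_i=M^2\ell_{i+1}$. A period of a function $u_\nu$ at level $i$ thus splits into at most $N:=2M^2+2$ intervals, on each of which $u_\nu$ coincides with a translate of the function at one of its grandchildren. With this width, only the odd levels $i\le n-1$ require a loop. There are $\lfloor n/2\rfloor$ of them.
\end{proof}

\begin{remark}\label{bang}
Relaxed controls are not essential. Replace the constant at each leaf by a filtration/backwash cycle with the same mean and with period $\ell_n=\tau_n/M$. Step 3 is unchanged, and now produces a periodic control with values in $\{-1,1\}$.
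\end{remark}

\subsection{Extremal banks}

The examples keep the attachment and detachment laws of the Cogan--Chellam model used in \cite{K}, and steepen its flux law:
\begin{equation}\label{hill}
f_1^i(m)=\frac1{1+m},\qquad f_2^i(m)=\frac m{1+m},\qquad
g^i(m)=\frac{w_i}{1+(m/m_i^*)^\alpha},
\end{equation}
with $w_i,m_i^*>0$ and $\alpha\ge1$.

\begin{prop}\label{example}
The modules \eqref{hill} satisfy Hypotheses \ref{H1} and \ref{H2}. For all $n\ge2$, $\sigma\in(0,1)$ and $\varepsilon>0$, their parameters can be chosen so that $S\ge\sigma G$ and $P_\infty\ge(C_n(\sigma)-\varepsilon)S$.
\end{prop}

\begin{proof}
Hypothesis \ref{H1} is clear. Here $Z(m)=(m-1)/(m+1)$, so $\gamma_i'=Z'g^i+Z(g^i)'>0$ on $(0,1]$. For $m>1$,
\[
\frac{m\gamma_i'(m)}{\gamma_i(m)}=\frac{2m}{m^2-1}-\frac\alpha{1+(m_i^*/m)^\alpha}
\]
decreases strictly from $+\infty$ to $-\alpha$. This is Hypothesis \ref{H2}.

Let $q\in(0,1)$ attain the maximum in \eqref{Cn}, and set
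\[
r_i=Rq^{n-i},\qquad p_i=\frac1{1+r_i},\qquad m_i^*=Z^{-1}(p_i),\qquad
w_1=\frac1{p_1},\qquad w_i=r_i-r_{i-1}\quad(i\ge2).
\]
Then $1>p_1>\dots>p_n=\sigma$ and $w_1+\dots+w_i=1/p_i$. In particular $G=1/\sigma$. As $\alpha\to\infty$, $D_i(z)$ tends to $w_i$ for $z<p_i$ and to $0$ for $z>p_i$.

We first check that $S\to1$. Given $\delta>0$, monotonicity gives $D_i(z)\le w_i\mathbf 1_{\{z\le p_i+\delta\}}+\delta$ for all $z$, once $\alpha$ is large. Hence $S\le\max_i(p_i+\delta)/p_i+n\delta$. Conversely, constant controls just below $p_n$ show that $\liminf S\ge1$.

Next, let $1>c_1>\dots>c_n>0$. All the $\Gamma_i$ and $\Phi_i$ vanish at $1$. Writing $c_{i-1}$ as a convex combination of $c_i$ and $1$ gives
\[
\Phi_i(c_{i-1})\ge\frac{1-c_{i-1}}{1-c_i}\,(\Gamma_i+\Phi_{i+1})(c_i),
\qquad\text{and so}\qquad
P_\infty\ge\sum_{i=1}^n\frac{1-c_1}{1-c_i}\,\Gamma_i(c_i).
\]
Take $c_i=p_i-\delta$, let $\alpha\to\infty$, and then let $\delta\to0$. Since $p_i/(1-p_i)=1/r_i$,
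\[
\liminf_{\alpha\to\infty}P_\infty\ge(1-p_1)\sum_{i=1}^n\frac{w_i}{r_i}
=1+\frac{r_1}{1+r_1}(n-1)(1-q)=C_n(\sigma).
\]
Finally, $S/G\to\sigma$. To ensure $S\ge\sigma G$, carry out the construction with a slightly larger $\sigma$ and use the continuity of $C_n$.
\end{proof}

\begin{remark}
For $n=2$ and $\sigma=1/4$, both modules have clean flux $2$. In the limit, the slow one clogs when the mean control exceeds $1/2$, and the fast one when the current control exceeds $1/4$. Constant controls yield at most $1$. Now use $u\approx1/4$ for two thirds of each cycle and $u=1$ for the rest. The slow module sees the mean $1/2$ and yields $1$. The fast one is allowed to clog for a third of the time, and yields $1/3$. The total is $4/3=C_2(1/4)$.
\end{remark}

\subsection{Full statement}

\begin{theorem}\label{main}
Consider banks of $n\ge2$ modules satisfying Hypothesis \ref{H1}.
\begin{enumerate}
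\item[\emph{(i)}] For every $\sigma\in(0,1)$, the supremum of $P/S$ over banks with $S\ge\sigma G$ equals $C_n(\sigma)$. Over all banks it equals $n$. Both suprema are unchanged if every module must also satisfy Hypothesis \ref{H2} and the controls must be periodic with values in $\{-1,1\}$.
\item[\emph{(ii)}] For fixed modules, $P\to P_\infty$ as $\rho\to\infty$. For each $\varepsilon>0$ there is a width $N$ such that $P_{\lfloor n/2\rfloor,N}\ge P-\varepsilon$ for all large $\rho$.
\item[\emph{(iii)}] For each $\varepsilon>0$ there are $n$ modules satisfying Hypotheses \ref{H1} and \ref{H2} with the following property. For every $N$, once $\rho$ is large enough,
\[
P\ge(n-\varepsilon)S\qquad\text{and}\qquad P_{k,N}\le(2k+1+\varepsilon)S\quad\text{for all }k\ge0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (ii) is Proposition \ref{limit}. Part (i) follows from Propositions \ref{upper}, \ref{limit} and \ref{example}, with Remarks \ref{values} and \ref{bang}. For (iii), apply Proposition \ref{example} with $\sigma$ so small that $P_\infty>(n-\varepsilon)S$. Then use (ii), together with Proposition \ref{depth} for the finitely many $k<n$. For $k\ge n$, the bound follows from $P\le nS$.
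\end{proof}

If $k<\lfloor n/2\rfloor$, then $2k+1\le n-1$. So (iii) shows that the depth in (ii) cannot be lowered. Conversely, (ii) and (iii) with $n=2k+1$ show that no constant smaller than $2k+1$ is valid in Proposition \ref{depth} for all widths and all modules. Note that the width is fixed before the separation. Without a bound on the width, every periodic piecewise constant control has depth at most one.

\section{Two case studies}\label{s5}

\subsection{The Benyahia and Cogan--Chellam models}

The two models treated in \cite{K} have $g=1/(e+m)$ and $f_1=bg$. The detachment rate is $f_2=am$ in the model of Benyahia \emph{et al.}, and $f_2=am/(e+m)$ in that of Cogan and Chellam. The parameters $a,b,e$ are positive, and Hypothesis \ref{H1} holds in both cases. One has
\[
\frac{1-z}{1+z}=\frac{f_1}{f_2}=\frac ba\,\frac{g^j}{1-eg},
\]
with $j=2$ and $j=1$ respectively. The right-hand side is a convex function of $g\in(0,1/e)$ with positive derivative. Its inverse $\Delta$ is therefore smooth, increasing and concave, and $\Gamma(z)=z\Delta\big(\frac{1-z}{1+z}\big)$. For $0\le z<1$,
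\[
\Gamma''(z)=-\frac{4\Delta'}{(1+z)^3}+\frac{4z\Delta''}{(1+z)^4}<0.
\]
By Proposition \ref{first}(ii), $P=S$ for every bank made of these two kinds of modules, whatever their number and parameters.

\subsection{A model with sloughing}

Suppose now that thick cakes detach much faster than thin ones:
\[
g(m)=f_1(m)=\frac1{1+m},\qquad f_2(m)=m+m^\alpha,\qquad\alpha\ge2.
\]
Hypothesis \ref{H1} holds. With $h=(1+m)f_2$, the derivative $\gamma'$ has the sign of
\[
\chi=\frac1{h^2}+\frac2h+\frac{2f_2'}{f_2^2}-1.
\]
On $(0,1]$ we have $f_2'\ge f_2$ and $f_2\le2$, so $\chi>0$. On $[1,\infty)$ we have $f_2f_2''\le2(f_2')^2$, so $\chi$ decreases strictly to $-1$. Thus Hypothesis \ref{H2} holds too.

At $m=1$ one finds $z=3/5$ and $\Gamma(3/5)=3/10$. As $\alpha\to\infty$, $\Gamma(4/5)\to2/5$. Both points lie on the line $\Gamma=z/2$. The point of the graph corresponding to $m=3/4$ tends to $\big(\frac5{37},\frac47\cdot\frac5{37}\big)$, which is strictly above that line. Hence $\hat\Gamma(3/5)>\Gamma(3/5)$ for large $\alpha$.

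Take such a module as module $2$. As module $1$, take a Cogan--Chellam module with $b/a=2e/7$. Then
\[
\Gamma_1(z)=\frac7e\,\frac{z(1-z)}{9-5z},
\]
which has its unique maximum on $[-1,1]$ at $3/5$. As $e\to0$, it follows that $S-\Gamma_1(3/5)\to\Gamma_2(3/5)$. On the other hand, $P_\infty-\Gamma_1(3/5)\ge\hat\Gamma_2(3/5)$. So $P_\infty>S$ for small $e$, and Proposition \ref{limit} gives $P>S$ when module $1$ is slow enough.

\subsection{Discussion}

In both case studies, attachment is proportional to the flux. The second shows that this property does not make steady operation optimal. It does, however, limit the loss.

Suppose that $f_1/g$ is constant in each module, and put $x(z)=(1-z)/(1+z)$. Then $D_i/x$ is proportional to $f_2^i$, and so increases with $z$. For $c=1/\sqrt2$, one has $x(c)=3-2\sqrt2=\max_{[0,1]}zx(z)$. Hence, for $0\le z\le c$,
\[
\Gamma_i(z)\le zx(z)\frac{D_i(c)}{x(c)}\le D_i(c).
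\]
The bound $\Gamma_i(z)\le D_i(c)$ is obvious for all other $z$. Therefore $P\le\sum_iD_i(c)=\sqrt2\,\sum_i\Gamma_i(c)$. In this subclass, the single control $u=1/\sqrt2$ secures at least $1/\sqrt2$ of the optimal rate of every bank. Larger gains, such as those of \eqref{hill}, require an attachment rate that is not proportional to the flux.

\section{Conclusion}

The long-run optimality of the singular arc does not extend from one membrane to two under the qualitative hypotheses of \cite{K}. For $n$ modules satisfying Hypothesis \ref{H1}, the best general guarantee for steady operation is the fraction $1/C_n(\sigma)$ of the optimal rate, with $\sigma=S/G$. For separated time scales and bounded width, recovering the rest may take $\lfloor n/2\rfloor$ nested cycles. There is no loss when the steady production curves $\Gamma_i$ are concave on $[0,1]$, a condition that involves steady-state data only.

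Our results concern long-run rates, and do not give a finite-horizon synthesis for a bank. We also leave open the optimal rate for comparable time scales, and the exact worst case of $P/S$ when attachment is proportional to the flux. By Section \ref{s5}, the latter lies in $(1,\sqrt2]$.

\end{document}
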